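\documentclass[11pt]{article}

\title{Exact convergence times for contractive multipath routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\src}{\operatorname{src}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\begin{document}
\maketitle

\begin{abstract}
Gurney proved that multipath routing converges when preferences come
from one strictly inflationary preorder, by showing that the iteration
is a strict contraction for an ultrametric with one coordinate per path.
We find the exact worst-case number of rounds on $n\ge2$ routers. Under
the inflationary hypothesis it is $\floor{n^2/4}+2$. If each router has
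its own partial order, and only the contraction property is assumed, it
is $\ceil{(e-1)\,n!}$. If those orders also have width at most $w$, where
$\log w=o(n\log n)$, it is $(1+o(1))(2w-1)n^2/4$.

We apply these ideas to networks with three positive additive link
metrics, where each router keeps its Pareto-optimal routes for the first
metric and one of the other two. Such networks always converge. However,
a single router whose choice differs from the rest can force more than
$2^{n-2}$ rounds. With weights in binary, deciding whether a given route
belongs to the stable state of such a network is EXPTIME-complete.
\end{abstract}

\section{Introduction}

In multipath routing, a router keeps every route that is not beaten by
another route on offer. Gurney~\cite{Gurney17} proved that this process
has a unique stable state, and reaches it asynchronously, if all routers
follow one preorder in which extending a path makes it strictly worse.
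The proof gives each path a height, and shows that the iteration is a
strict contraction for the resulting ultrametric. It implicitly bounds
the number of rounds by the number of heights, which on $n$ routers can
be about $e\,n!$. It also uses less than its hypothesis: the routers
could have separate partial orders, provided that one height function is
compatible with all of them. So the result might be improved in two
directions, by a smaller time bound or by a weaker hypothesis.

For single-path routing, Daggitt and Griffin~\cite{DG18} reduced the
factorial bound to a tight $\Theta(n^2)$ for strictly increasing
policies. For the `free' networks, whose policies merely contain no
cyclic conflict, they record a gap between $\Omega(n^2)$ and
$O(n!)$~\cite{DG21}. Neither bound treats routers that keep several
incomparable routes, as they do in the protocols of Sobrinho and
Ferreira~\cite{SF20}.

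In this paper we show that each of the two improvements is possible, and
that they cannot be had together. Under Gurney's hypothesis the worst
case is exactly $\floor{n^2/4}+2$ rounds, however large the routing
tables become. Under the contraction property alone it is exactly
$\ceil{(e-1)\,n!}$ rounds, so there the ultrametric bound is right up to
a constant factor. For ten routers these numbers are $27$ and
$6{,}235{,}302$. Between the extremes, we bound the time in terms of the
width of the routers' orders. The upper bounds hold for asynchronous
rounds, even with a separate processor for each path. The lower bounds
hold for synchronous execution from empty tables.

The last part of the paper shows that slow convergence does not need
elaborate policies. It occurs with additive link metrics, when all
routers share one criterion and disagree about a second. For these
networks we also prove that no polynomial-time algorithm, of any kind,
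decides which routes are eventually selected.

\section{Background}

We first describe the routing iteration (Section~\ref{ssec:routing}),
and then its ultrametrics and the measurement of time
(Section~\ref{ssec:ultra}).

\subsection{Multipath routing}\label{ssec:routing}

Fix a directed graph with a destination $d$ and $n$ other nodes, called
\emph{routers}. A simple path to $d$ is written as the word
$p=i_1i_2\cdots i_k$ of routers that it visits. Its \emph{source} is
$\src(p)=i_1$ and its \emph{tail} is $p^-=i_2\cdots i_k$. The empty path
at $d$ is $\epsilon$.

\begin{definition}
An \emph{instance} consists of a set $\PP$ of simple paths to $d$,
containing $\epsilon$ and closed under taking tails, and a strict
partial order $\prec$ on $\PP$ that relates only paths with the same
source. We read $q\prec p$ as `$q$ is preferred to $p$', and write
$q\preceq p$ if $q\prec p$ or $q=p$. The \emph{width} is the largest
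number of pairwise incomparable paths with a common source.
\end{definition}

A state is a subset $X$ of $\PP$. The iteration of~\cite{Gurney17} is
\begin{equation}\label{eq:sigma}
 \sigma(X)=\{\epsilon\}\cup
 \{p\in\PP\setminus\{\epsilon\} \mid p^-\in X,\text{ and }
   q^-\notin X\text{ for all }q\prec p\}.
\end{equation}
Thus each router selects the minimal extensions of its neighbors' paths.
In an instance of width $w$ it selects at most $w$ of them. Our upper
bounds allow any $\PP$. In our examples, as in~\cite{Gurney17}, $\PP$
contains all simple paths to $d$.

\begin{definition}
A \emph{height function} is a map $h$ from $\PP$ to the positive
integers such that $h(p^-)>h(p)$ for $p\neq\epsilon$, and $h(q)>h(p)$
whenever $q\prec p$. An instance is \emph{acyclic} if it has a height
function. It is \emph{strictly inflationary} if there is a strict
partial order $\sqsubset$ on $\PP$ that agrees with $\prec$ on paths
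with a common source, and has $p^-\sqsubset p$ for all $p\neq\epsilon$.
\end{definition}

Here $\sqsubset$ is the strict part of Gurney's preorder. A strictly
inflationary instance is acyclic, since we may take
$h(p)=|\{q\mid p\sqsubseteq q\}|$. An instance fails to be acyclic
precisely when there is a cycle made of \emph{tail steps}, from $p^-$ to
$p$, and \emph{preference steps}, from $q$ to $p$ with $q\prec p$. For
total orders, such a cycle is a dispute wheel in the sense
of~\cite{GSW02}.

\subsection{Ultrametrics and rounds}\label{ssec:ultra}

The state space is a product of two-point spaces, one for each path. Its
real-valued product ultrametrics are the functions
\[
 D_h(X,Y)=\max\{h(p)\mid p\in X\mathbin{\triangle}Y\},
\]
where $h$ is positive and $\max\emptyset=0$. The map $\sigma$ is a
\emph{strict contraction} if $D_h(\sigma(X),\sigma(Y))<D_h(X,Y)$ for all
$X\ne Y$. Say that $p$ \emph{depends on} $r$ if $r=q^-$ for some
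$q\preceq p$. The `if' direction of the next lemma is essentially
Gurney's argument.

\begin{lemma}\label{lem:contract}
The map $\sigma$ is a strict contraction for some $D_h$ if and only if
the instance is acyclic. In that case it has a unique fixed point.
\end{lemma}
\begin{proof}
Whether $p$ is in $\sigma(X)$ is determined by the membership in $X$ of
the paths on which $p$ depends. For a height function $h$, all of these
are higher than $p$. Hence $\sigma$ is a strict contraction for $D_h$,
and the equation $S=\sigma(S)$ defines a unique $S$ by recursion on
decreasing height.

Conversely, let $\sigma$ be a strict contraction for $D_h$, and let $p$
depend on $r$. The states $\{p^-\}$ and
$\{p^-\}\mathbin{\triangle}\{r\}$ differ only at $r$, and their images
differ at $p$. So $h(r)>h(p)$. A cycle of tail and preference steps must
contain a tail step. By transitivity of $\prec$, it can be divided into
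pieces consisting of a tail step and then at most one preference step.
The value of $h$ falls across each piece, so there is no such cycle.
\end{proof}

We write $S$ for the fixed point. The \emph{convergence time} $T$ of an
acyclic instance is the least $t$ such that $\sigma^t(X)=S$ for every
$X$.

In an asynchronous execution, the paths are divided among processors in
any way. When a processor activates, it recomputes its coordinates of
$\sigma$, taking each coordinate of the argument from some earlier time.
Times $0=t_0<t_1<\cdots$ mark off \emph{rounds} if, for each $k$, every
processor has an activation in $(t_k,t_{k+1}]$ such that this and all
its later activations use only data from time $t_k$ or later. These are
the pseudocycles of \"Uresin and Dubois~\cite{UD90}. In a synchronous
execution, each application of $\sigma$ is a round.

\section{The main result}\label{sec:main}

The following theorem gives the worst-case convergence times. Its proof
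occupies the rest of the section.

\begin{theorem}\label{thm:main}
Consider instances with $n\ge2$ routers.
\begin{enumerate}
\item The largest convergence time of an acyclic instance is
 $\ceil{(e-1)\,n!}$. It is attained by an instance in which each path is
 comparable with at most one other.
\item The largest convergence time of a strictly inflationary instance
 is $\floor{n^2/4}+2$. It is attained by an instance of width one.
\item Let $T(n,w)$ be the largest convergence time of an acyclic
 instance of width at most $w$. Then
 \[
  T(n,w)\le \ceil{\frac{(w-1)n^2}{2}}+\floor{\frac{n^2}{4}}+2 .
 \]
 If $m!>w$ and $N=n-m\ge1$, then
 \[
  T(n,w)\ge (w-1)N\floor{\frac N2}+\floor{\frac{(N+1)^2}{4}}+2 .
 \]
\end{enumerate}
The upper bounds also hold for the number of rounds in any asynchronous
execution. The lower bounds hold from the initial state $\emptyset$.
\end{theorem}

If $\log w=o(n\log n)$ we can take $m=o(n)$, so that
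$T(n,w)=(1+o(1))(2w-1)n^2/4$. Likewise, $T(n,w)=\Theta(wn^2)$ throughout
the range $w\le(n!)^{1-\eta}$, for any fixed $\eta>0$.

We prove the upper and lower bounds separately. For the upper bounds, we
find a sequence of paths in which each one is waiting for its
predecessor to settle. For the lower bounds, we begin with such a
sequence and construct preferences that realize it.

\subsection{Upper bounds}

Fix an acyclic instance. The \emph{witnesses} of a path $p\ne\epsilon$
are defined as follows. If $p\in S$, they are all the paths on which $p$
depends. If $p\notin S$, they are the paths $q^-\in S$ with $q\prec p$,
together with $p^-$ if $p^-\notin S$. There is at least one witness,
because $S=\sigma(S)$. By recursion on decreasing height, set
$\tau(\epsilon)=1$ and
\[
 \tau(p)=
 \begin{cases}
  1+\max\{\tau(r)\mid r\text{ is a witness of }p\} & p\in S\\
  1+\min\{\tau(r)\mid r\text{ is a witness of }p\} & p\notin S.
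 \end{cases}
\]
Let $L$ be the largest value of $\tau$. These are the stages of
Fitting's three-valued evaluation~\cite{Fitting85},
when~\eqref{eq:sigma} is read as a logic program. A related elimination
procedure for single paths appears in~\cite{SFR11}.

\begin{lemma}\label{lem:critical}
Every execution is at $S$ from the end of round $L$ onwards. Moreover,
there are paths $p_1=\epsilon,p_2,\dots,p_L$ with $\tau(p_t)=t$, such
that for $t\ge2$:
\begin{enumerate}
\item the word $q_t=\src(p_t)\,p_{t-1}$ is in $\PP$, and
 $q_t\preceq p_t$;
\item $q_t=p_t$ if and only if $p_{t-1}$ and $p_t$ are both in $S$ or
 both outside $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C_k$ be the set of states that agree with $S$ on every $p$ with
$\tau(p)\le k$. Then $C_0$ contains all states, $C_L=\{S\}$, and
$\sigma(C_k)\subseteq C_{k+1}$ by the definition of $\tau$. Each $C_k$
is a product of subsets of the coordinate spaces. So if all states from
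time $t_k$ onwards lie in $C_k$, then so does any argument assembled
from them, and all states from time $t_{k+1}$ onwards lie in $C_{k+1}$.
The first claim follows by induction.

Choose $p_L$ with $\tau(p_L)=L$, and repeatedly let $p_{t-1}$ be a
witness of $p_t$ that attains the maximum or minimum. This ends at
$\epsilon$, the only path with $\tau=1$. Property~1 holds because $p_t$
depends on $p_{t-1}$. For property~2, a witness $p^-$ of $p$ is on the
same side of $S$ as $p$, while a witness $q^-$ with $q\prec p$ is on the
opposite side.
\end{proof}

The paths $p_1,\dots,p_{L-1}$ are distinct, and each omits at least one
router. Therefore
\begin{equation}\label{eq:count}
 L\le 1+\sum_{k=0}^{n-1}\frac{n!}{(n-k)!}
   =1+n!\sum_{j=1}^n\frac1{j!}=\ceil{(e-1)\,n!},
\end{equation}
since $0<\sum_{j>n}n!/j!<1$. This is the upper bound in part~1. The
other two come from limiting how often the sequence can return to a
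router.

\begin{lemma}\label{lem:upper}
Suppose that the instance has width at most $w$, or else that it is
strictly inflationary, of any width, and $w=1$. Then
$L\le\ceil{(w-1)n^2/2}+\floor{n^2/4}+2$.
\end{lemma}
\begin{proof}
Heights strictly decrease along $p_1,\dots,p_L$. In the inflationary
case we also have $p_1\sqsubset\cdots\sqsubset p_L$.

\emph{Markers.} For $t\ge2$, call $p_t$ a \emph{marker} if $p_t\in S$ or
$p_{t-1}\in S$. We claim that a marker $p_t$ is incomparable under
$\prec$ with every $p_u$, $u>t$. Heights exclude $p_u\preceq p_t$. Put
$q=p_t$ if $p_t\in S$, and $q=q_t$ otherwise. In both cases
$q\preceq p_t$, $q^-\in S$ and $\tau(q^-)\le t-1$. If $p_t\prec p_u$,
then $q\prec p_u$. So $p_u$ is outside $S$ and has $q^-$ as a witness,
giving $\tau(p_u)\le t<u$. This contradiction proves the claim.

If $p_2$ has more than one arc, let $y$ be the path consisting of its
last arc. We count $y$ as an extra marker, placed before $p_2$. It too
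is incomparable with every $p_u$, $u\ge2$. Indeed, it is higher than all
of them, its source differs from that of $p_2$, and $y\prec p_u$ would
give $\tau(p_u)\le2$ because $y^-=\epsilon$. In the inflationary case,
$y\sqsubset p_2$.

Now fix $u\ge2$. The earlier markers with source $\src(p_u)$, together
with $p_u$, are pairwise incomparable. If the width is at most $w$,
there are thus at most $w-1$ such markers. In the inflationary case
there are none, since each would precede $p_u$ under $\sqsubset$, and
hence under $\prec$.

Give each router $w$ credits, and charge it one for each marker of which
it is the source. We have shown that $\src(p_u)$ still has a credit just
before $p_u$ is reached.

\emph{Blocks.} Cut $p_2,\dots,p_L$ into blocks, immediately after each
member of $S$. In a block $p_t,\dots,p_u$, the paths $p_t,\dots,p_{u-1}$
are outside $S$. By Lemma~\ref{lem:critical}, each of them after the
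first is an extension of its predecessor. The sources in the block
therefore occupy different positions on the simple path $q_u$, and so
are distinct. If $k$ credits remain in total when the block begins, its
length is at most $\min(n,k)$.

A block other than the last costs one credit if its length is one.
Otherwise it costs two, for its first and last paths. Define
\[
 F(k)=\min(n,k)+\min(n,k-2)+\min(n,k-4)+\cdots,
\]
where only positive terms are included. We have $F(k)\ge1+F(k-1)$ for
$k\ge1$: compare the sums term by term, noting that the last term of
$F(k)$ gains one because $n\ge2$. Also $F(k)=\min(n,k)+F(k-2)$ for
$k\ge2$. By backward induction on the blocks, if a block begins with $k$
credits, then it and all later blocks have total length at most $F(k)$.

If $p_2$ has one arc, then $p_2=q_2\in S$ is a block by itself, and
$L\le2+F(wn-1)$. Otherwise $y$ costs a credit before the first block,
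and $L\le1+F(wn-1)$. Finally, $F(n-1)=\floor{n^2/4}$,
$F(n)=F(n-1)+\ceil{n/2}$, and $F(k+2)=F(k)+n$ for $k\ge n-1$. Hence
$F(n-1+j)=\floor{n^2/4}+\ceil{jn/2}$ for all $j\ge0$, and we take
$j=(w-1)n$.
\end{proof}

\subsection{Lower bounds}

We now work on the complete graph, so $\PP$ consists of all words of
distinct routers.

\begin{definition}
Let $p_1=\epsilon,p_2,\dots,p_L$ be distinct paths such that $\src(p_t)$
does not lie on $p_{t-1}$, and put $q_t=\src(p_t)\,p_{t-1}$. For
$t\ge2$, \emph{step} $t$ has source $\src(p_t)$; it is an
\emph{extension} if $q_t=p_t$, and a \emph{switch} otherwise. The term
$p_t$ is \emph{live} if an even number of the steps $2,\dots,t$ are
switches, and \emph{dead} otherwise. The sequence is a \emph{relay} if
\begin{itemize}
\item[(R)] at each switch $t$, the path $q_t$ is not a term of the
 sequence, and $p_t^-$ is an earlier live term.
\end{itemize}
A \emph{$w$-labeling} gives each step a label from $\{1,\dots,w\}$ so
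that
\begin{itemize}
\item[(L)] if steps $s<t$ have the same source and label, then $p_{s-1}$
 and $p_s$ are both dead.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:realize}
A relay with $L$ terms and a $w$-labeling yields an acyclic instance of
width at most $w$ in which $\sigma^{L-1}(\emptyset)\ne S$. If $w=1$, the
instance is strictly inflationary.
\end{lemma}
\begin{proof}
Make a list that begins with $\epsilon$. For $t=2,\dots,L$, append $q_t$
if step $t$ is a switch, and then append $p_t$; these paths take the
label of step $t$. Finish with all remaining paths in order of length,
and give them label $1$. The paths $q_t$ have distinct tails, so by (R)
every path is listed exactly once, and after its tail.

Put $q\prec p$ if the two paths have the same source and label, and $q$
is listed first. Position counted from the end of the list is a height
function. Each router's order is a union of at most $w$ chains. If
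$w=1$, the order of the list serves as $\sqsubset$.

Let $X_u=\sigma^u(\emptyset)$. Call $p_t$ \emph{right} at time $u$ if it
is live and in $X_u$, or dead and outside $X_u$. We show by induction
that $p_t$ is right at all times $u\ge t$, but not at time $t-1$. This
holds for $p_1=\epsilon$.

Let $t\ge2$ and $u\ge t-2$, so that $p_1,\dots,p_{t-2}$ are right at
time $u$. Any path preferred to $p_t$, other than $q_t$, was listed for
a step $s<t$ with the same source and label. By (L), that step is an
extension, so the path is $p_s$ and its tail $p_{s-1}$ is dead. That
tail is outside $X_u$. Consequently, if step $t$ is an extension, then
\[
 p_t\in X_{u+1}\iff p_{t-1}\in X_u .
\]
If step $t$ is a switch, then $p_t^-$ is an earlier live term other than
$p_{t-1}$, so it is in $X_u$, and
\[
 p_t\in X_{u+1}\iff p_{t-1}\notin X_u .
\]
In both cases $p_t$ is right at time $u+1$ exactly when $p_{t-1}$ is
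right at time $u$. This completes the induction. In particular
$X_{L-1}\ne X_L$, so $X_{L-1}\ne S$.
\end{proof}

To attain~\eqref{eq:count}, a relay must use every path that omits a
router. By (R), it cannot return to the extensions of a dead term once
it has left them. We therefore arrange that only the longest paths are
dead.

\begin{lemma}\label{lem:factorial}
On $n\ge2$ routers there is a relay with $\ceil{(e-1)\,n!}$ terms. Among
the terms before the last, at least $n!$ are live, and no two
consecutive ones are dead.
\end{lemma}
\begin{proof}
Call a path a \emph{leaf} if it omits exactly one router. For a path $p$
and a router $z$ not on it, define a sequence $\Lambda(p,z)$ as follows.
If $p$ is a leaf, it consists of $p$ alone. Otherwise, order the routers
omitted by $p$ as $c_1,\dots,c_k$, with $c_k\ne z$, and let
\[
 \Lambda(p,z)=p,\ \Lambda(c_1p,c_2),\ \Lambda(c_2p,c_3),\ \dots,\
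 \Lambda(c_{k-1}p,c_k),\ \Lambda(c_kp,z).
\]
By induction on the number of omitted routers, $\Lambda(p,z)$ has the
following properties. It begins with $p$ and ends with a leaf that omits
$z$. It lists exactly once each path that ends in $p$ and omits some
router. Every term after the first comes later than its tail, and has a
source that is not on the preceding term.

Take $\Lambda(\epsilon,z)$ for any $z$, and append the extension of its
last term by $z$. The number of terms is the right side
of~\eqref{eq:count}. Apart from this final extension, a step is a switch
exactly when the preceding term is a leaf. The leaves occur in
consecutive pairs, each pair following its common tail. So every
non-leaf of $\Lambda(\epsilon,z)$ is preceded by an even number of
leaves, and is live. In each pair of leaves, the first is live and the
second is dead.

At a switch, $p_t^-$ is an earlier non-leaf and is therefore live. The
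path $q_t$ visits every router. The only term that does so is the last,
which has a different tail. Thus (R) holds. The live terms include the
$n!/2$ paths that omit two routers and half of the $n!$ leaves. The dead
terms of $\Lambda(\epsilon,z)$ are the second leaves of the pairs, and
no two of these are consecutive.
\end{proof}

Give all steps of this relay different labels, and apply
Lemma~\ref{lem:realize}. Every path is some $p_t$ or $q_t$, so the only
preferences are $q_t\prec p_t$ at the switches. This proves part~1 of
the theorem. For example, on three routers we may use the relay
\[
 \epsilon,\ 1,\ 21,\ 31,\ 2,\ 32,\ 12,\ 3,\ 13,\ 23,\ 123 .
\]
The five preferences $321\prec31$, $231\prec2$, $132\prec12$,
$312\prec3$ and $213\prec23$ then force eleven rounds.

When there are few labels, the proof of Lemma~\ref{lem:upper} suggests
the opposite design, in which stretches of dead terms are as long as
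possible.

\begin{lemma}\label{lem:width}
Suppose that $m!>w$, or that $m=w=1$, and let $N=n-m\ge1$. There is a
relay on $n$ routers with a $w$-labeling and at least
$(w-1)N\floor{N/2}+\floor{(N+1)^2/4}+2$ terms.
\end{lemma}
\begin{proof}
We begin with a relay on the routers $1,\dots,m$ whose live terms are
$r_1,\dots,r_{w+1}$, and which ends at $r_{w+1}$. If $m=w=1$, use
$\epsilon,1$. Otherwise, cut off the relay of Lemma~\ref{lem:factorial}
on $m$ routers at its $(w+1)$th live term. There are at most $2w$ steps,
and consecutive steps have different sources. So each router is the
source of at most $w$ steps, and we give these different labels. The
routers $1,\dots,m$ will not be sources again.

Call the other $N$ routers \emph{workers}. Name them
$a_1,b_1,\dots,a_k,b_k$, where $k=\floor{N/2}$, with one spare if $N$ is
odd. For $\lambda=1,\dots,w$ in turn, and within this for $j=1,\dots,k$,
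append the \emph{run}
\[
 a_jr_\lambda,\quad z_1a_jr_\lambda,\quad\dots,\quad
 z_\ell\cdots z_1a_jr_\lambda,\quad b_jr_\lambda .
\]
If $\lambda<w$, then $z_1,\dots,z_\ell$ are all the workers other than
$a_j$ and $b_j$. If $\lambda=w$, they are all the workers other than
$a_1,b_1,\dots,a_j,b_j$. The steps to the first and last terms of the
run get label $\lambda$, and the others get label $w$. If $N$ is odd,
finish by extending the last term by the spare worker, with label $w$.

Each term of a run is a word of workers followed by some $r_\lambda$
with $\lambda\le w$. That word either ends in $a_j$ or is just $b_j$,
and so the term determines its run. It follows that all terms are
distinct. The first and last steps of a run are switches, and the others
are extensions. Hence each run follows a live term, and only its last
term is live.

At both switches the tail is $r_\lambda$, which is live. At the first,
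$q_t$ is $a_jr_{w+1}$ or has the form $a_jb_{j'}r_{\lambda'}$, and
neither is a term. At the second, $q_t$ begins with $b_j$ and ends in
$a_jr_\lambda$, whereas the terms ending in $a_jr_\lambda$ all avoid
$b_j$. At switches of the initial relay, $q_t$ contains no worker, so it
is not among the new terms. This verifies (R).

For (L), we check that a step which does not join two dead terms is the
last with its source and label. This holds for the initial relay and for
the final extension. A switch in a run with $\lambda<w$ is the only step
with its source and label. A switch in a run with $\lambda=w$ is the
last step with its source.

The initial relay has at least two terms. There are $(w-1)k$ runs with
$\lambda<w$, each of $N$ terms. The other runs, with the final extension
if there is one, contribute
$N+(N-2)+(N-4)+\cdots=\floor{(N+1)^2/4}$ terms.
\end{proof}

Lemmas~\ref{lem:realize} and~\ref{lem:width} give the lower bound in
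part~3. With $m=w=1$, they give a strictly inflationary instance of
width one that needs $\floor{n^2/4}+2$ rounds, as required for part~2.
Theorem~\ref{thm:main} is now proved.

\section{Relation to previous theorems}

We compare Theorem~\ref{thm:main} with what was known for single paths,
and with bounds that measure time in other ways.

\subsection{Single-path routing}

In width one, an acyclic instance is strictly inflationary: put
$q\sqsubset p$ when $h(q)>h(p)$. So for stable paths problems with
strict rankings and no dispute wheel, the worst case is exactly
$\floor{n^2/4}+2$ rounds. The order of growth is that found by Daggitt
and Griffin~\cite{DG18}. So is the underlying mechanism, in which
obsolete routes must be flushed out between the settling of one router
and the next. Part~2 adds the exact value, and shows that it is
unchanged when the common order is partial. Under the more restrictive
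Gao--Rexford conditions the worst case is linear~\cite{SSZ09}.

For the path-based model used here, the theorem also locates the answer
within the range from $\Omega(n^2)$ to $O(n!)$ left open in~\cite{DG21}.
Without cyclic conflicts, the lower end is correct for single paths and
the upper end for multiple paths. The algebraic models
of~\cite{DG18,DG21} also admit initial entries that are inconsistent
with the current network. Our exact values do not cover those states.

\subsection{Counting updates}

Factorial path exploration was described by Labovitz et
al.~\cite{LABJ01}, and Gurney, Khanna and Li~\cite{GKL16} obtain
exponentially long executions from very simple policies. These results
count individual updates under an unfavorable schedule, and a single
round can contain many updates. The lower bounds of
Theorem~\ref{thm:main} apply when every router sends its whole table to
every neighbor in every round, with no delay.

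\section{Application to routing with additive metrics}

The preferences in Section~\ref{sec:main} were specified path by path.
We now consider policies that are given entirely by link weights.

\begin{definition}
In a \emph{three-metric network}, each arc has positive integer weights
$a$, $b$ and $c$, which are summed along paths. Each router chooses $b$
or $c$ as its \emph{second metric}. It prefers $q$ to $p$ if $q$ is no
worse in both $a$ and its second metric, and is better in at least one.
All simple paths to $d$ are permitted.
\end{definition}

For example, all routers might care about delay, while some also care
about price and others about loss. Every such network is acyclic. Tail
steps increase $a$, preference steps do not decrease it, and preference
steps alone cannot form a cycle. If all routers choose the same second
metric, the Pareto order makes the instance strictly inflationary, and
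$T\le\floor{n^2/4}+2$.

\begin{theorem}\label{thm:metrics}
For every $n\ge3$ there is a three-metric network on $n$ routers, all
but one of which choose $b$, that needs more than $2^{n-2}$ rounds from
the empty state. Furthermore, given a three-metric network with weights
in binary and a path $p$, it is EXPTIME-complete to decide whether
$p\in S$.
\end{theorem}

The construction combines an exponential Pareto set, in the manner of
Hansen~\cite{Hansen80}, with the \textsc{Disagree} gadget
of~\cite{GSW02}. Routers have been used as logic gates by Chiesa et
al.~\cite{CCDVV13}, and Fabrikant and Papadimitriou~\cite{FP08} proved
that safety is PSPACE-complete for succinct single-path policies. Here
safety is guaranteed, and one routing table holds the whole history of a
gate.

\begin{definition}
A \emph{delay circuit} has finitely many gates, each of type $b$ or $c$,
and finitely many wires $(f,g,\delta)$. A wire leads from a gate $f$ to
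a gate $g$ of the other type, and has an integer delay $\delta\ge1$. The
value $x_g(j)$ of $g$ at time $j$ is $1$ if $j\ge1$ and
$x_f(j-\delta)=0$ for every wire $(f,g,\delta)$. Otherwise it is $0$.
\end{definition}

We may assume that there is at most one wire from any gate to any other.
If there are up to $\mu$, take $\mu$ copies of each gate, and replace
the $i$th wire from $f$ to $g$ by wires from the $i$th copy of $f$ to
all copies of $g$. By induction on time, each copy has the values of its
original.

Given a circuit and an integer $m\ge1$, form a network whose nodes are
$d=0$, the numbers $1,\dots,m$, and the gates. Each gate chooses its
type as its second metric, and the numbered routers choose $b$. The
arcs, their weights $a$, and an auxiliary length $\ell$ are as follows.
\[
\begin{array}{llcc}
 \text{arc} & \text{range} & a & \ell\\ \hline
 (u\ 0) & 1\le u\le m & 1 & u\\
 (u\ v) & 1\le v<u\le m & 2^{v-1} & u-v\\
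 (g\ v) & g\text{ a gate},\ 1\le v\le m & 2^{v-1} & m+1-v\\
 (g\ f) & (f,g,\delta)\text{ a wire} & \delta & 1
\end{array}
\]
Let $K=1+2\max a$, the maximum being over arcs. Put $b=c=K\ell-2a$ on
every arc. Then, on each arc $(g\ v)$, add $K+1$ to the second metric of
$g$. All weights are positive.

For $1\le j<2^m$, let $\pi_j$ be the path that visits, in decreasing
order, those $v$ for which $2^{v-1}$ occurs in the binary expansion of
$j$. These are all the paths from numbered routers, and
$a(g\pi_j)=j+1$ for each gate $g$.

\begin{lemma}\label{lem:circuit}
No path is preferred to $\pi_j$. The paths preferred to $g\pi_j$ are
exactly the paths $gf\pi_{j-\delta}$, for wires $(f,g,\delta)$ with
$\delta<j$. Hence $g\pi_j\in S$ if and only if $x_g(j)=1$.
\end{lemma}
\begin{proof}
Every path from a numbered router $u$ has $b=Ku-2a$, so none is
preferred to another.

A path $q$ from $g$ has the form $gf_1\cdots f_k\pi_i$ with $k\ge0$,
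where the types of the gates alternate. In the second metric of $g$, its
weight is $K(m+1+k)-2a(q)$, plus $K+1$ if $k$ is even. For $q$ to be
preferred to $g\pi_j$, we need $\Delta=j+1-a(q)\ge0$. The second weight
of $q$ exceeds that of $g\pi_j$ by
\[
 2\Delta+Kk\quad(k\text{ even}),\qquad
 2\Delta+K(k-1)-1\quad(k\text{ odd}).
\]
This is positive unless $\Delta=0$ and $k\le1$. If $\Delta=0$ and $k=0$,
then $q=g\pi_j$. If $\Delta=0$ and $k=1$, then $q=gf\pi_{j-\delta}$ for
a wire $(f,g,\delta)$; the excess is $-1$, so $q$ is preferred.

It follows that every $\pi_j$ is in $S$. So $g\pi_j\in S$ exactly when
$f\pi_{j-\delta}\notin S$ for every wire $(f,g,\delta)$ with $\delta<j$.
This is the recurrence that defines $x_g(j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metrics}]
Take two gates of opposite types, with a wire of delay $1$ in each
direction, and let $m=n-2$. Put $X_t=\sigma^t(\emptyset)$. For $j\ge2$,
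the path $\pi_j$ has at most $j-1$ arcs, so it is in $X_j$. If $g$ is
either gate and $f$ is the other, then for $2\le j<2^m$,
\[
 g\pi_j\in X_{j+1}\iff f\pi_{j-1}\notin X_j,
 \qquad
 g\pi_j\in S\iff f\pi_{j-1}\notin S .
\]
For both gates, $g\pi_1$ is in $S$ but not in $X_2$. By induction,
$X_{j+1}$ and $S$ disagree on $g\pi_j$. Taking $j=2^m-1$ gives
$X_{2^m}\ne S$, which proves the first claim.

The decision problem is in EXPTIME, since we can list the at most
$e\,n!$ paths and iterate $\sigma$ until it converges. For hardness, we
express a computation as a delay circuit. Laying out a computation along
a line is a standard device for periodically specified problems; see for
example~\cite{MHSR97}.

Take a deterministic one-tape machine that runs in exponential time.
Assume that it finishes by erasing its tape, returning to its starting
cell, and remaining there in an accepting or rejecting state. Given an
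input, choose $H$, with polynomially many bits, greater than the running
time plus the input length. Write the successive configurations as rows
of $R=2H+3$ cells, with the starting cell in the middle. A cell holds a
symbol from a fixed alphabet $\Sigma$, recording the tape letter and, if
the head is there, the state. Read the rows consecutively as
$y(1),y(2),\dots$. The end cells of each row stay blank, so there is a
fixed map $\Phi:\Sigma^3\to\Sigma$ with
\[
 y(j)=\Phi\bigl(y(j-R-1),\,y(j-R),\,y(j-R+1)\bigr)
 \qquad (j\ge R+2).
\]
The range $1\le j\le R+1$ splits into polynomially many intervals on
which $y$ is constant. The machine accepts if and only if
$y(j^*)=\gamma^*$, where $j^*=HR+H+2$ and $\gamma^*$ is a fixed symbol.

The circuit has a gate $A_\gamma$ of type $b$ for each
$\gamma\in\Sigma$, and some \emph{tests} of type $c$. We will arrange
that, for all $j\ge1$,
\begin{equation}\label{eq:cells}
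 x_{A_\gamma}(2j+1)=1\iff y(j)=\gamma .
\end{equation}

First we show how to \emph{restrict} a test $g$ to an interval of values
of $j$, so that $x_g(2j)$ is forced to $0$ outside the interval and is
unaffected inside it. Let $U_b$ and $U_c$ be gates of types $b$ and $c$
with no incoming wires. They have value $1$ at all positive times. A
wire $(U_b,g,2j_1)$ restricts $g$ to $j\le j_1$. For $j_0\ge2$, a new
gate $V$ of type $b$, with the single incoming wire $(U_c,V,2j_0-2)$,
has value $1$ exactly at times $1,\dots,2j_0-2$. So a wire $(V,g,1)$
restricts $g$ to $j\ge j_0$.

Each test has an \emph{outcome} in $\Sigma$, and a wire of delay $1$ to
$A_\gamma$ for every $\gamma$ other than its outcome. There are two
kinds of test.
\begin{enumerate}
\item For each of the constant intervals above, there is a test
 restricted to that interval, with no other incoming wires. Its outcome
 is the value of $y$ there.
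\item For each $(\gamma_1,\gamma_2,\gamma_3)\in\Sigma^3$, there is a
 test restricted to $j\ge R+2$, with outcome
 $\Phi(\gamma_1,\gamma_2,\gamma_3)$. For $i=1,2,3$ and each
 $\gamma\ne\gamma_i$, it has a wire from $A_\gamma$ of delay
 $2(R+2-i)-1$.
\end{enumerate}
At time $2j$, the wires in the second item read times $2(j-R-2+i)+1$.
Suppose that~\eqref{eq:cells} holds for all smaller $j$. Then exactly
one test has value $1$ at time $2j$. It is the test for the interval
containing $j$ if $j\le R+1$, and the test for the triple
$(y(j-R-1),y(j-R),y(j-R+1))$ otherwise. Its outcome is $y(j)$,
so~\eqref{eq:cells} holds for $j$.

Remove parallel wires by taking three copies of each gate, and choose
the least $m$ with $2^m>2j^*+1$. The resulting network and its weights
can be written down in polynomial time. By Lemma~\ref{lem:circuit}, the
machine accepts if and only if the path $A_{\gamma^*}\pi_{2j^*+1}$, from
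any copy of $A_{\gamma^*}$, is in $S$.
\end{proof}

By the time hierarchy theorem, this decision problem has no
polynomial-time algorithm. The networks have exponentially large weights
and width, and both are necessary for exponentially many rounds. For
width, this is Theorem~\ref{thm:main}. For weights, $a$ strictly
increases along the sequence of Lemma~\ref{lem:critical}, so
$T\le1+n\max a$.

\section{Conclusion}

For multipath routing, strict contraction in the per-path ultrametric
guarantees convergence, and in the worst case the convergence is as slow
as the number of paths suggests. The quadratic bound for strictly
inflationary preferences comes from a property that the ultrametric does
not record, namely that the order is transitive across different
routers. With strict single-path rankings, this property follows from
acyclicity. With several paths, one router can destroy it by changing
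its second metric.

A designer of acyclic multipath policies thus has two ways to obtain a
polynomial number of rounds: require a common inflationary order, or
keep the width of the local orders polynomial. We have not determined
$T(n,w)$ exactly for general $w$. We also do not know whether
three-metric networks can require $2^{\Omega(n\log n)}$ rounds.

\end{document}
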